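# A SHORT CONVERGENCE PROOF FOR THE LAGRANGE-NEWTON-SQP METHOD IN SEMILINEAR PARABOLIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct proof is given of Tröltzsch's theorem on the local quadratic convergence of the SQP method for semilinear parabolic control problems with pointwise bounds on distributed and boundary controls. As in the original theorem, the data have locally Lipschitz second derivatives, coercivity is assumed only for directions vanishing on a strongly active set, and the subproblems are solved in a small $L^\infty$-ball around the reference control. The error of one step is estimated by testing the variational inequality of the subproblem with truncations of its solution. Generalized equations, Lipschitz stability theory, the Legendre-Clebsch condition and bootstrapping are not needed.

**Key words.** optimal control, semilinear parabolic equation, sequential quadratic programming, strongly active set, quadratic convergence

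**AMS subject classifications.** 49M15, 49K20, 65K10

## 1. Introduction

We study the Lagrange-Newton-SQP method for a semilinear parabolic equation with distributed and boundary controls. The controls obey pointwise bounds and may enter the equation and the objective nonlinearly. Tröltzsch [15, Theorem 6.13] proved local quadratic convergence when the subproblems are confined to a small $L^\infty$-neighbourhood of a reference control. His second order condition, modelled on Dontchev, Hager, Poore and Yang [8], asks for nothing where the constraints are strongly active. Hence the subproblems may be nonconvex.

SQP methods in infinite dimensions and for ordinary differential equations were analyzed earlier by Alt [1] and Alt and Malanowski [2]. The proof in [15] writes the optimality system as a generalized equation and applies the Newton theory of Josephy [10] and Robinson [13]. The required strong regularity is taken from a separate paper [16] on Lipschitz stability in $L^2$ and $L^\infty$. A further chain of results identifies the Newton steps with the solutions of the nonconvex subproblems. This scheme was adapted to other equations by Tröltzsch and Volkwein [17], Wachsmuth [18], and Hoppe and Neitzel [9].

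Closest to the present paper is the work of Casas and Mateos [5], [6], who dispense with the abstract Newton theorem. In [6] they treat bilinear boundary control. In [5] they study an iteration in the control alone, on a general measure space, for Hessians that are a positive multiple of the identity plus a smoothing operator. The proof in [5] passes through perturbed problems, whose $L^\infty$-stability is derived from a projection formula and a bootstrap along a chain of $L^p$-spaces. For their problem classes, both papers admit initial controls from an $L^2$-neighbourhood, a question we do not address.

Our proof consists of three lemmas. The first shows that resetting a control to its reference value on the strongly active set lowers the objective of the subproblem. This settles existence, uniqueness and global optimality together. The second bounds the solution in $L^\infty$ by a single truncation inequality, (4.4) below. The third checks by Taylor's formula that the first two apply. No perturbed control problems are introduced. About parabolic equations we use only the standard energy and maximum norm estimates for one linear equation.

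We obtain quadratic convergence in the norm of [15] for all sufficiently small radii and initial errors, with a constant independent of both. The theorem in [15] also states that the iterates agree with those of an auxiliary method. We prove this whenever the radius is at least a constant times the squared initial error, which includes the case treated by the proof in [15]. Such a relation is missing from the printed statement, and Remark 5.4 shows that it is necessary.

Several ideas are borrowed. The auxiliary method, the sign of the gradient on the strongly active set, and the perturbation of coercivity come from [15]; what we need of them is proved here. The measure space notation and the reset control also occur in [5]. That it suffices to compare a Newton step with the reference solution is the idea behind Bonnans' semistability [3], see also Cibulka, Dontchev and Kruger [7]. Testing on level sets goes back to Stampacchia [14], and absorbing an intermediate norm by interpolation is a standard device. Our contribution is to combine these tools so that the stability theory becomes unnecessary.

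Section 2 recalls the linear estimates, and section 3 describes the problem and the method. Section 4 contains the two lemmas on quadratic functionals. They are applied in section 5, which ends with the convergence theorem and some remarks.

## 2. The state equation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. The state $y$ and the controls $v,u$ are coupled by

$$
\begin{aligned}
y_t+Ay+d(x,t,y,v)&=0&&\text{in }Q,\\
\partial_\nu y+b(x,t,y,u)&=0&&\text{on }\Sigma,\\
y(0)&=y_0&&\text{in }\Omega.
\end{aligned}\tag{2.1}
$$

Here $Ay=-\operatorname{div}(\mathcal A\nabla y)$, and $\partial_\nu$ is the conormal derivative. We fix finite exponents $q>N/2+1$ and $r>N+1$, and set $s=\max\{q,r\}>2$.

**(A1)** For some $\alpha\in(0,1]$, $\Gamma$ is of class $C^{2,\alpha}$ and $\mathcal A$ has entries in $C^{1,\alpha}(\overline\Omega)$. The matrix $\mathcal A$ is symmetric and uniformly positive definite, and $y_0\in C(\overline\Omega)$.

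**(A2)** The functions $d,b$ are measurable in $(x,t)$ and of class $C^2$ in the remaining variables. On bounded sets of these variables, their first and second derivatives are bounded and Lipschitz continuous, uniformly in $(x,t)$. Moreover, $d(\cdot,0,0)\in L^q(Q)$ and $b(\cdot,0,0)\in L^r(\Sigma)$.

This is the $C^{2,1}$-assumption of [15], with the uniformity in $(x,t)$ that is used there in Lemma 6.1. Monotonicity is not needed, because only linear equations will be solved.

To treat both controls at once, let $X=Q\cup\Sigma$ carry the finite measure $\mu$ given by $dx\,dt$ on $Q$ and $dS\,dt$ on $\Sigma$. We write $\|\cdot\|_\tau$ for the norm of $L^\tau(X)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(X)$. The pair $z=(v,u)$ is one function on $X$, and we extend $d$ to $X$ by $d:=b$ on $\Sigma$. Likewise, $L^{q,r}=L^q(Q)\times L^r(\Sigma)$, with the sum norm $\|\cdot\|_{q,r}$, is a space of functions on $X$. It satisfies $L^s(X)\hookrightarrow L^{q,r}\hookrightarrow L^2(X)$.

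Elements of
$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega)) : y_t\in L^2(0,T;H^1(\Omega)')\}$$
are regarded as functions on $X$ by taking traces on $\Sigma$. Recall that $\|y\|_2+\|y(T)\|_{L^2(\Omega)}\le c\|y\|_{W(0,T)}$.

We abbreviate $\Lambda y=(y_t+Ay,\partial_\nu y)$ and $\Lambda^*p=(-p_t+Ap,\partial_\nu p)$. Precisely, $\Lambda y=\psi\in L^2(X)$ means

$$
\int_0^T(y_t,\phi)_{H^1(\Omega)',H^1(\Omega)}\,dt+\int_Q\nabla y^\top\mathcal A\nabla\phi\,dx\,dt=\langle\psi,\phi\rangle
\quad\forall\phi\in L^2(0,T;H^1(\Omega)),
$$

and $\Lambda^*$ is defined with the opposite sign of the time derivative. If $y,p\in W(0,T)$, $\Lambda y,\Lambda^*p\in L^2(X)$ and $y(0)=0$, then integration by parts in time gives

$$
\langle\Lambda y,p\rangle=\langle\Lambda^*p,y\rangle+\int_\Omega p(T)y(T)\,dx.\tag{2.2}
$$

**THEOREM 2.1.** *Assume (A1), and let $\|m\|_\infty\le m_0$, $\psi\in L^{q,r}$, $y^0\in L^\infty(\Omega)$. Then the problem $\Lambda y+my=\psi$, $y(0)=y^0$ has a unique solution in $W(0,T)$, and*

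$$
\|y\|_{W(0,T)}\le c\,(\|\psi\|_2+\|y^0\|_{L^2(\Omega)}),\tag{2.3}
$$
$$
\|y\|_\infty+\|y(T)\|_{L^\infty(\Omega)}\le c\,(\|\psi\|_{q,r}+\|y^0\|_{L^\infty(\Omega)}).\tag{2.4}
$$

*The constant $c$ is independent of $\psi,y^0$ and depends on $m$ only through $m_0$.*

Unique solvability and (2.3) are classical [11]. For continuous $y^0$, the solution is continuous on $\overline Q$, and (2.4) is due to Casas [4] and Raymond and Zidani [12]. For bounded $y^0$, approximate it in $L^2(\Omega)$ by continuous functions with the same bound and pass to the limit by (2.3).

The state space is $Y=\{y\in W(0,T):\Lambda y\in L^{q,r},\ y(0)\in L^\infty(\Omega)\}$, with

$$
\|y\|_Y=\|y\|_{W(0,T)}+\|\Lambda y\|_{q,r}+\|y(0)\|_{L^\infty(\Omega)}.
$$

Taking $m=0$ shows that the left side of (2.4) is at most $c\|y\|_Y$ for every $y\in Y$. Since $\Lambda y=\psi-my$, the solution in Theorem 2.1 satisfies

$$
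\|y\|_Y\le c\,(\|\psi\|_{q,r}+\|y^0\|_{L^\infty(\Omega)}).\tag{2.5}
$$

Adjoint states belong to the time-reversed space $Y_T$, defined with $\Lambda^*p$ and $p(T)$ in place of $\Lambda y$ and $y(0)$. All estimates carry over by the substitution $t\mapsto T-t$. In [15] one letter denotes both spaces, and the initial and final values are continuous. Admitting bounded values does not change the norms.

## 3. The control problem and the SQP iteration

Problem (P) is to minimize

$$
J(y,v,u)=\int_\Omega\varphi(x,y(T))\,dx+\int_Qf(x,t,y,v)\,dx\,dt+\int_\Sigma g(x,t,y,u)\,dS\,dt
$$

subject to (2.1) and $z=(v,u)\in Z_{ad}$. Here
$$Z_{ad}=\{z\in L^\infty(X):z_a\le z\le z_b\text{ a.e.}\}$$
with given functions $z_a\le z_b$ in $L^\infty(X)$.

**(A3)** The functions $\varphi,f,g$ have the measurability, differentiability, boundedness and Lipschitz properties described in the first two sentences of (A2). The functions $\varphi(\cdot,0)$, $f(\cdot,0,0)$, $g(\cdot,0,0)$ are integrable.

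We extend $f$ to $X$ by $f:=g$ on $\Sigma$, suppress $(x,t)$, and define the Hamilton function
$$H(y,p,z)=f(y,z)-p\,d(y,z).$$
Triples $w=(y,p,z)$ are taken from $W=Y\times Y_T\times L^\infty(X)$, normed by

$$
\|w\|_W=\|y\|_Y+\|p\|_{Y_T}+\|v\|_{L^\infty(Q)}+\|u\|_{L^\infty(\Sigma)}.
$$

Throughout, $\bar w=(\bar y,\bar p,\bar z)\in W$ is a fixed solution of the first order optimality system

$$
\begin{aligned}
&\Lambda\bar y=-\bar d,\qquad \bar y(0)=y_0,\\
&\Lambda^*\bar p=\bar H_y,\qquad \bar p(T)=\bar\varphi_y,\\
&\bar z\in Z_{ad},\qquad\langle\bar H_z,z-\bar z\rangle\ge0\quad\forall z\in Z_{ad}.
\end{aligned}\tag{3.1}
$$

A bar means evaluation at $\bar w$, and a superscript $n$ means evaluation at an iterate $w_n=(y_n,p_n,z_n)\in W$. Derivatives of $\varphi$ are evaluated at the corresponding final state.

For $h\in L^\infty(X)$, let $S_nh=\eta$ be the solution of

$$
\Lambda\eta+d_y^n\eta=-d_z^nh,\qquad\eta(0)=0,\tag{3.2}
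$$

and define the quadratic form

$$
B_n[\eta,h]=\int_\Omega\varphi^n_{yy}\,\eta(T)^2\,dx+\int_X\big(H^n_{yy}\eta^2+2H^n_{yz}\eta h+H^n_{zz}h^2\big)\,d\mu .
$$

The same objects at $\bar w$ are denoted by $\bar S$ and $\bar B$. For $\sigma,\varrho>0$ we introduce the strongly active set $X_\sigma=\{|\bar H_z|\ge\sigma\}$ and the control sets

$$
\widehat Z_{ad}=\{z\in Z_{ad}:z=\bar z\text{ on }X_\sigma\},\qquad
Z^\varrho_{ad}=\{z\in Z_{ad}:\|z-\bar z\|_\infty\le\varrho\}.
$$

**(SSC)** There are $\delta,\sigma>0$ such that $\bar B[\bar Sh,h]\ge\delta\|h\|_2^2$ for all $h\in\widehat Z_{ad}-\widehat Z_{ad}$.

The second order condition of [15], as it is applied there in Lemma 6.2, is coercivity for all $L^2$-directions vanishing on $X_\sigma$. It implies (SSC). (The printed definition also asks the directions to be admissible controls. This cannot be meant literally, since it may leave no direction at all.)

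Given $w_n$, the SQP subproblem on a convex set $Z\subset Z_{ad}$ is to minimize

$$
J_n(y,z)=\int_\Omega\varphi_y^n\,y(T)\,dx+\langle f_y^n,y\rangle+\langle f_z^n,z\rangle+\tfrac12B_n[y-y_n,z-z_n]
$$

subject to $z\in Z$ and

$$
\Lambda y+d^n+d_y^n(y-y_n)+d_z^n(z-z_n)=0,\qquad y(0)=y_0.\tag{3.3}
$$

It is called $(QP_n^\varrho)$ for $Z=Z_{ad}^\varrho$ and $(\widehat{QP}_n)$ for $Z=\widehat Z_{ad}$. Its adjoint equation is

$$
\begin{aligned}
\Lambda^*p+d_y^np&=f_y^n+H^n_{yy}(y-y_n)+H^n_{yz}(z-z_n),\\
p(T)&=\varphi_y^n+\varphi_{yy}^n\,(y-y_n)(T).
\end{aligned}\tag{3.4}
$$

By Theorem 2.1, each $z\in L^\infty(X)$ determines a unique triple $(y,p,z)\in W$ through (3.3) and (3.4). The next iterate $w_{n+1}$ is the triple belonging to the optimal control of the subproblem.

From (2.2) and (3.2) we obtain, for all $p\in Y_T$ and $k\in L^\infty(X)$,

$$
-\langle d_z^np,k\rangle=\langle\Lambda^*p+d_y^np,S_nk\rangle+\int_\Omega p(T)\,(S_nk)(T)\,dx.\tag{3.5}
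$$

Inserting (3.4) shows that the derivative of $z\mapsto J_n(y(z),z)$ in the direction $k$ is $\langle G_n(z),k\rangle$, where

$$
G_n(z)=f_z^n-d_z^np+H^n_{yz}(y-y_n)+H^n_{zz}(z-z_n).\tag{3.6}
$$

The optimality system of the subproblem thus consists of (3.3), (3.4), $z\in Z$, and $\langle G_n(z),\tilde z-z\rangle\ge0$ for all $\tilde z\in Z$.

## 4. Quadratic functionals with pointwise bounds

No differential equation occurs in this section. Let $\gamma,e\in L^\infty(X)$, and let $M$ be a linear operator in $L^\infty(X)$ that is symmetric with respect to $\langle\cdot,\cdot\rangle$. We consider

$$
j(h)=\langle\gamma+e,h\rangle+\tfrac12\langle Mh,h\rangle,\qquad\nabla j(h)=\gamma+e+Mh,\tag{4.1}
$$

on the sets

$$
C=\{h\in L^\infty(X):h_a\le h\le h_b\},\qquad\widehat C=\{h\in C:h=0\text{ on }X_\sigma\},
$$

where $h_a\le0\le h_b$ belong to $L^\infty(X)$. Both sets contain $0$ and are invariant under multiplication by the characteristic function $\chi_E$ of any measurable set $E$. We call $h\in C$ *stationary in $C$* if $\langle\nabla j(h),k-h\rangle\ge0$ for all $k\in C$.

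The following hypotheses are imposed, with constants $\kappa,\delta_0>0$.

**(H1)** $\langle\gamma,h\rangle\ge0$ for all $h\in C$, and $|\gamma|\ge\sigma$ on $X_\sigma$.

**(H2)** $Mh=ah+Kh$, where $\|a\|_\infty\le\kappa$ and $\|Kh\|_\infty\le\kappa\|h\|_s$ for all $h\in L^\infty(X)$.

**(H3)** $\langle Mh,h\rangle\ge\delta_0\|h\|_2^2$ for all $h\in\widehat C-\widehat C$.

Applying (H1) to $\chi_Eh$ shows that $\gamma h=|\gamma|\,|h|$ a.e. for every $h\in C$. We shall also use the elementary inequality

$$
\|h\|_s\le\|h\|_\infty^{1-2/s}\|h\|_2^{2/s}.\tag{4.2}
$$

**LEMMA 4.1.** *Assume (H1)–(H3). Suppose that $C=\widehat C$, or that $\|e+Mk\|_\infty<\sigma$ for all $k\in C$. Then $j$ has exactly one stationary point in $C$. This point lies in $\widehat C$ and is the unique global minimizer of $j$ on $C$.*

*Proof.* The set $\widehat C$ is nonempty, convex, closed and bounded in $L^2(X)$. On it, $j$ is $L^2$-continuous by (H2) and (4.2), and strictly convex by (H3). Hence $j$ has a unique minimizer $\hat h$ on $\widehat C$, which is also the only point stationary in $\widehat C$. This settles the case $C=\widehat C$.

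In the other case, take $h\in C\setminus\widehat C$ and put $h^0=h-\chi_{X_\sigma}h\in\widehat C$. Since $\gamma h\ge\sigma|h|$ on $X_\sigma$,

$$
\langle\nabla j(k),h-h^0\rangle\ge\big(\sigma-\|e+Mk\|_\infty\big)\,\|h-h^0\|_1>0\qquad\forall k\in C.\tag{4.3}
$$

For $k=(h+h^0)/2$, the left side equals $j(h)-j(h^0)$. Thus $j(h)>j(h^0)\ge j(\hat h)$. So $\hat h$ is the unique minimizer on $C$, and in particular it is stationary in $C$. For $k=h$, (4.3) shows that $h$ is not stationary. Every stationary point in $C$ therefore lies in $\widehat C$, is stationary there, and equals $\hat h$. $\square$

**LEMMA 4.2.** *Assume (H1)–(H3). If $h\in\widehat C$ is stationary in $C$, then $\|h\|_\infty\le c\|e\|_\infty$, where $c$ depends only on $\delta_0,\kappa,s$ and $\mu(X)$.*

*Proof.* We may assume $h\neq0$. For measurable $E\subset X$, put $h_E=\chi_Eh\in\widehat C$. Stationarity with $k=h-h_E$, together with $\langle\gamma,h_E\rangle\ge0$, gives
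$$\langle Mh,h_E\rangle\le\|e\|_\infty\|h_E\|_1.$$
Since $(h-h_E)h_E=0$ a.e., the multiplier $a$ does not contribute to $\langle M(h-h_E),h_E\rangle$. Hence (H3) and (H2) yield

$$
\begin{aligned}
\delta_0\|h_E\|_2^2\le\langle Mh_E,h_E\rangle&=\langle Mh,h_E\rangle-\langle K(h-h_E),h_E\rangle\\
&\le\big(\|e\|_\infty+\kappa\|h-h_E\|_s\big)\,\|h_E\|_1.
\end{aligned}\tag{4.4}
$$

First choose $E=X$. By the Cauchy-Schwarz inequality,

$$
\delta_0\|h\|_2\le\mu(X)^{1/2}\|e\|_\infty.\tag{4.5}
$$

Next choose $E=\{|h|>\lambda\}$ with $0<\lambda<\|h\|_\infty$. Then $\|h_E\|_2^2\ge\lambda\|h_E\|_1>0$, so (4.4) implies $\delta_0\lambda\le\|e\|_\infty+\kappa\|h\|_s$. Let $\lambda\uparrow\|h\|_\infty$. By (4.2) and Young's inequality,

$$
\delta_0\|h\|_\infty\le\|e\|_\infty+\kappa\|h\|_s\le\|e\|_\infty+\frac{\delta_0}{2}\|h\|_\infty+c\|h\|_2.
$$

As $h$ is bounded, the middle term on the right can be absorbed. Now (4.5) completes the proof. $\square$

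## 5. The subproblems and the convergence theorem

We first write the subproblems in the form (4.1), using the variable $h=z-\bar z$.

**LEMMA 5.1.** *Assume (A1)–(A3), (3.1) and (SSC). There are $\varrho_1\in(0,1]$ and $c,\kappa>0$ such that the following holds whenever $\varepsilon:=\|w_n-\bar w\|_W\le\varrho_1$.*

*(i) For each $h\in L^\infty(X)$, the triple $w=(y,p,\bar z+h)$ defined by (3.3), (3.4) satisfies*
$$\|w-\bar w\|_W\le c\,(\|h\|_\infty+\varepsilon^2).$$

*(ii) Up to an additive constant, $h\mapsto J_n(y,\bar z+h)$ is a functional $j$ of the form (4.1), and $G_n(\bar z+h)=\nabla j(h)$. Here $\gamma=\bar H_z$, $\|e\|_\infty\le c\,\varepsilon^2$, and $M$ satisfies (H2).*

*(iii) $\langle Mh,h\rangle\ge\frac\delta2\|h\|_2^2$ for all $h\in\widehat Z_{ad}-\widehat Z_{ad}$.*

*Proof.* Let $\varepsilon\le1$. The constants $c$ below do not depend on $w_n$ or $h$. The functions $y_n-\bar y$, $p_n-\bar p$, $z_n-\bar z$ and $(y_n-\bar y)(T)$ are bounded a.e. by $c\varepsilon$. By (A2) and (A3), the coefficients of (3.2) and of $B_n$ are therefore bounded by $c$, and they differ from their values at $\bar w$ by at most $c\varepsilon$.

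(i) Let $R_1,R_2,R_3$ be the pointwise Taylor remainders

$$
\Phi(w_n)+\Phi'(w_n)(\bar w-w_n)-\Phi(\bar w)\qquad\text{for }\Phi=-d,\ H_y,\ H_z,
$$

where the prime is the derivative with respect to $(y,p,z)\in\mathbb R^3$. Put $R_4=\varphi_y^n+\varphi_{yy}^n(\bar y-y_n)(T)-\bar\varphi_y$. Since $\Phi'$ and $\varphi_{yy}$ are Lipschitz on bounded sets, the largest of the four $L^\infty$-norms, denoted by $\|R\|_\infty$, is at most $c\varepsilon^2$.

Set $\eta=y-\bar y$ and $\pi=p-\bar p$. Combining (3.3), (3.4) and (3.6) with (3.1), and using $H_{yp}=-d_y$ and $H_{zp}=-d_z$, we find

$$
\begin{aligned}
\Lambda\eta+d_y^n\eta&=-d_z^nh+R_1,&\eta(0)&=0,\\
\Lambda^*\pi+d_y^n\pi&=H_{yy}^n\eta+H_{yz}^nh+R_2,\quad&\pi(T)&=\varphi_{yy}^n\eta(T)+R_4,
\end{aligned}\tag{5.1}
$$
$$
G_n(\bar z+h)=\bar H_z+H_{zz}^nh+H_{yz}^n\eta-d_z^n\pi+R_3.\tag{5.2}
$$

System (5.1) is linear in the data $(h,R)$. For arbitrary bounded data, (2.4) and (2.5), applied first to $\eta$ and then to $\pi$, give

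$$
\|\eta\|_Y+\|\pi\|_{Y_T}\le c\,(\|h\|_s+\|R\|_\infty).\tag{5.3}
$$

This proves (i).

(ii) Split $(\eta,\pi)=(\eta_h,\pi_h)+(\eta_R,\pi_R)$ into the solutions of (5.1) for the data $(h,0)$ and $(0,R)$. Thus $\eta_h=S_nh$. Then (5.2) reads $G_n(\bar z+h)=\bar H_z+e+Mh$, where $Mh=ah+Kh$ and

$$
a=H_{zz}^n,\qquad Kh=H_{yz}^n\eta_h-d_z^n\pi_h,\qquad e=H_{yz}^n\eta_R-d_z^n\pi_R+R_3.
$$

Estimate (5.3) yields (H2) and $\|e\|_\infty\le c\varepsilon^2$. Identity (3.5) with $p=\pi_h$ gives

$$
\langle Mh,k\rangle=\int_\Omega\varphi_{yy}^n\eta_h(T)\eta_k(T)\,dx+\int_X\big(H_{yy}^n\eta_h\eta_k+H_{yz}^n(\eta_hk+\eta_kh)+H_{zz}^nhk\big)\,d\mu.
$$

So $M$ is symmetric and $\langle Mh,h\rangle=B_n[S_nh,h]$. The functionals $j$ and $h\mapsto J_n(y,\bar z+h)$ have the same derivative, hence they differ by a constant.

(iii) By (2.3), $S_nh$ and $\bar Sh$ are bounded in $W(0,T)$ by $c\|h\|_2$. Their difference $\zeta=S_nh-\bar Sh$ solves

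$$
\Lambda\zeta+d_y^n\zeta=(\bar d_y-d_y^n)\bar Sh+(\bar d_z-d_z^n)h,\qquad\zeta(0)=0,
$$

so $\|\zeta\|_{W(0,T)}\le c\varepsilon\|h\|_2$. Replacing first $S_nh$ by $\bar Sh$, and then $B_n$ by $\bar B$, changes the value $B_n[S_nh,h]$ by at most $c\varepsilon\|h\|_2^2$ each time. By (SSC),
$$\langle Mh,h\rangle\ge(\delta-c\varepsilon)\|h\|_2^2\qquad\forall h\in\widehat Z_{ad}-\widehat Z_{ad}.$$
It remains to choose $\varrho_1\le1$ with $c\varrho_1\le\delta/2$. $\square$

The convergence theorem follows by combining the three lemmas.

**THEOREM 5.2.** *Assume (A1)–(A3), and let $\bar w\in W$ satisfy (3.1) and (SSC). There are $\varrho_{\mathcal N},c_{\mathcal N}>0$ with $c_{\mathcal N}\varrho_{\mathcal N}\le\frac12$ such that the following holds for all $\varrho>0$ and $w_1\in W$ with $\max\{\varrho,\|w_1-\bar w\|_W\}\le\varrho_{\mathcal N}$.*

*(i) The SQP methods based on $(QP_n^\varrho)$ and on $(\widehat{QP}_n)$, both started at $w_1$, are well defined. Each subproblem has a unique global solution, and its control equals $\bar z$ on $X_\sigma$. Together with its adjoint state, it is the only solution of the optimality system of that subproblem.*

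*(ii) Both sequences converge q-quadratically to $\bar w$:*

$$
\|w_{n+1}-\bar w\|_W\le c_{\mathcal N}\|w_n-\bar w\|_W^2\qquad\forall n\ge1.\tag{5.4}
$$

*(iii) The two sequences coincide if $c_{\mathcal N}\|w_1-\bar w\|_W^2\le\varrho$. In particular, they coincide if $\|w_1-\bar w\|_W\le\varrho$.*

*Proof.* Consider one step from a point $w_n$ with $\varepsilon=\|w_n-\bar w\|_W\le\varrho_{\mathcal N}$, where $\varrho_{\mathcal N}\le\varrho_1$ is still to be chosen. By Lemma 5.1, the two subproblems amount to minimizing $j$ on
$$C=Z_{ad}^\varrho-\bar z\qquad\text{and on}\qquad C=\widehat Z_{ad}-\bar z,$$
and their optimality systems express stationarity in $C$. In both cases, (H1) follows from (3.1) and the definition of $X_\sigma$. Lemma 5.1 supplies (H2), and also (H3) with $\delta_0=\delta/2$, because $\widehat C\subset\widehat Z_{ad}-\bar z$.

In the second case $C=\widehat C$. In the first case, every $k\in C$ satisfies
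$$\|e+Mk\|_\infty\le c\,(\varepsilon^2+\varrho)\le2c\,\varrho_{\mathcal N}<\sigma,$$
provided that $\varrho_{\mathcal N}$ is small. Lemma 4.1 now gives the assertions of (i) for this step. By Lemma 4.2, the solution obeys $\|h\|_\infty\le c\varepsilon^2$. Lemma 5.1(i) turns this into (5.4), with $c_{\mathcal N}$ independent of $w_n$, $\varrho$ and $\varrho_{\mathcal N}$.

Decrease $\varrho_{\mathcal N}$ so that $c_{\mathcal N}\varrho_{\mathcal N}\le\frac12$. Then $\|w_{n+1}-\bar w\|_W\le\varepsilon/2$, and (i) and (ii) follow by induction.

For (iii), suppose that both methods have reached the same $w_n$. Since the errors decrease, $c_{\mathcal N}\|w_n-\bar w\|_W^2\le\varrho$. By (5.4), the solution of $(\widehat{QP}_n)$ is feasible for $(QP_n^\varrho)$. By (i), the solution of $(QP_n^\varrho)$ is feasible for $(\widehat{QP}_n)$. The two solutions thus have the same objective value, and they agree by uniqueness. $\square$

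As observed at the end of [15], the neighbourhood need not be centred at the unknown control $\bar z$.

**COROLLARY 5.3.** *Under the assumptions of Theorem 5.2, let $0<\varrho_0\le\varrho_{\mathcal N}$ and $\|w_1-\bar w\|_W\le\varrho_0$. Let $Z$ be a convex set with $Z_{ad}^{\varrho_0}\subset Z\subset Z_{ad}^{\varrho_{\mathcal N}}$. Then the subproblems on $Z$ have unique global solutions and generate the same sequence as $(\widehat{QP}_n)$. If $\varrho_0\le\varrho_{\mathcal N}/3$, one may take $Z=\{z\in Z_{ad}:\|z-z_1\|_\infty\le2\varrho_0\}$.*

*Proof.* Apply Theorem 5.2(iii) with the radii $\varrho_0$ and $\varrho_{\mathcal N}$. In each step, the unique minimizer on $Z_{ad}^{\varrho_{\mathcal N}}$ lies in $Z_{ad}^{\varrho_0}$, so it is the unique minimizer on $Z$. The last assertion follows from the triangle inequality. $\square$

**Remark 5.4.** Theorem 6.13 of [15] asserts the coincidence of the two sequences under the sole condition $\max\{\varrho,\|w_1-\bar w\|_W\}\le\varrho_{\mathcal N}$. Its proof uses $\|w_1-\bar w\|_W\le\varrho$, through Corollary 6.7 there. The weaker relation in Theorem 5.2(iii) is sharp up to the constant. To see this, take $d=b=0$, $\varphi=0$, $y_0=0$, and

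$$
f=\tfrac12v^2+\tfrac13v^3,\quad -1\le v\le1,\qquad\quad g=u-\tfrac12u^2,\quad0\le u\le3.
$$

Then $\bar w=0$ satisfies (3.1). For $\sigma=1$ we have $X_\sigma=\Sigma$, and coercivity holds with $\delta=1$ for all directions vanishing on $\Sigma$. Start with a small constant $v_1=\varepsilon>0$ and all other components zero. The solution of $(\widehat{QP}_1)$ has $v=\varepsilon^2/(1+2\varepsilon)$. It is infeasible for $(QP_1^\varrho)$ whenever $\varrho$ is smaller than this number. Parts (i) and (ii) of Theorem 5.2 remain valid for such radii.

**Remark 5.5.** In the same example, $\bar H_{zz}=-1$ on $\Sigma$. Thus the second order condition does not imply the Legendre-Clebsch condition on the strongly active set, on which the existence proof in [15, Lemma 6.11] relies. Lemma 4.1 avoids this difficulty, since it uses convexity only on $\widehat C$. The example also shows that the localization cannot be dropped: every global solution of the subproblem on the whole of $Z_{ad}$ has $u=3$.

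## REFERENCES

[1] W. Alt. The Lagrange-Newton method for infinite-dimensional optimization problems. *Numer. Funct. Anal. Optim.*, 11:201–224, 1990.

[2] W. Alt and K. Malanowski. The Lagrange-Newton method for nonlinear optimal control problems. *Comput. Optim. Appl.*, 2:77–100, 1993.

[3] J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[4] E. Casas. Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations. *SIAM J. Control Optim.*, 35:1297–1327, 1997.

[5] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

[6] E. Casas and M. Mateos. Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method. arXiv:2505.24237, 2025.

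[7] R. Cibulka, A.L. Dontchev, and A.Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. *J. Math. Anal. Appl.*, 457:1247–1282, 2018.

[8] A.L. Dontchev, W.W. Hager, A.B. Poore, and B. Yang. Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.*, 31:297–326, 1995.

[9] F. Hoppe and I. Neitzel. Convergence of the SQP method for quasilinear parabolic optimal control problems. INS Preprint 1907, Universität Bonn, 2019.

[10] N.H. Josephy. Newton's method for generalized equations. Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin-Madison, 1979.

[11] J.L. Lions and E. Magenes. *Problèmes aux limites non homogènes et applications*, volume 1. Dunod, Paris, 1968.

[12] J.P. Raymond and H. Zidani. Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. *Appl. Math. Optim.*, 39:143–177, 1999.

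[13] S.M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62, 1980.

[14] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15:189–257, 1965.

[15] F. Tröltzsch. On the Lagrange-Newton-SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.

[16] F. Tröltzsch. Lipschitz stability of solutions to linear-quadratic parabolic control problems with respect to perturbations. *Dynam. Contin. Discrete Impuls. Systems*, 7:289–306, 2000.

[17] F. Tröltzsch and S. Volkwein. The SQP method for control constrained optimal control of the Burgers equation. *ESAIM Control Optim. Calc. Var.*, 6:649–674, 2001.

[18] D. Wachsmuth. Analysis of the SQP-method for optimal control problems governed by the instationary Navier-Stokes equations based on $L^p$-theory. Preprint 13-2004, Institut für Mathematik, TU Berlin, 2004.
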